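# Comparing residual distributions with equal means in nonparametric multiple regression, with applications to testing additivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Additivity of a regression function can be tested by the Cramér–von Mises distance between the empirical distributions of local polynomial residuals and of marginal integration residuals. To first order this statistic compares only the two residual means. We determine what it measures once the intercept of the additive fit is chosen to make these means equal. We consider a location-scale model on the unit cube of dimension $d\ge2$, with Hölder smoothness $s$, a bandwidth satisfying $nh^{2s+d/2}\to0$, and a positive, smooth, rapidly decreasing error density.

If $nh^{3d}\to\infty$, the statistic is asymptotically a multiple of a weighted $L_1$-distance between the two regression fits. For non-normal errors the exponent $3d$ cannot be lowered. If $nh^{3d}$ grows polynomially, the statistic is asymptotically normal. For $s>7d/4$ and a suitable bandwidth it yields a test with the minimax $L_1$-separation rate $n^{-2s/(4s+d)}$.

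We also treat the unmodified statistic in the degenerate case of constant variance and independent covariates. If $nh^{3d}$ grows polynomially and $nh^{2s-1}\to0$, it is dominated by noise from the boundary of the cube. It then has only trivial power against smooth alternatives of order $o((h/n)^{1/4})$.

**Key words:** Additive model, Boundary effect, Cramér–von Mises statistic, $L_1$-distance, Minimax testing, Residual empirical process.

## 1 Introduction

Many checks of regression models compare the residuals of a restricted fit with those of an unrestricted fit. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the model
$$Y=m(X)+\sigma(X)\varepsilon. \tag{1.1}$$
Here $X$ is $d$-dimensional, and $\varepsilon$ is independent of $X$ with mean zero, variance one, distribution function $F$ and density $f$. The null hypothesis is that $m$ is additive, that is, a sum of functions of one coordinate each.

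Neumeyer and Van Keilegom (2008) proposed the statistic
$$T_{CM}=n\int(\hat F-\tilde F)^2\,d\hat F,$$
where $\hat F$ and $\tilde F$ are the empirical distribution functions of the standardized residuals from a local polynomial fit $\hat m$ and from an additive fit $\tilde m$. They proved that, under the hypothesis, $n^{1/2}(\hat F-\tilde F)$ converges to $f(\cdot)Z$ for a single normal variable $Z$. They also observed that $Z=0$ if $\sigma$ is constant and the covariates are independent.

A limit of the form $f(\cdot)Z$ is what a translation of one sample produces. To first order, therefore, the test compares the two residual means and nothing else. We ask what the statistic measures when the two means are equal. This can always be arranged by changing the intercept of $\tilde m$. Call the resulting fit $\check m$ and the resulting statistic $T_n$. First-order theory gives only $T_n=o_P(1)$. Under the conditions of Section 2, which include a smooth error density and $nh^{3d}\to\infty$, we show that
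$$T_n=\{1+o_P(1)\}\int f^2\cdot\frac1n\sum_{i=1}^n\frac{|\hat m(X_i)-\check m(X_i)|}{\hat\sigma(X_i)}. \tag{1.2}$$
The left side depends only on two unordered samples of residuals. It nevertheless recovers the mean distance between the two residuals of the same observation.

When $nh^{3d}$ grows polynomially, we refine (1.2) to an expansion with remainder $o_P(n^{-1/2})$. This gives the limit law and the local power. When $m$ and $\sigma$ have smoothness $s>7d/4$, it also gives a test with the minimax separation rate. Under a further undersmoothing condition, the same method yields the limit law of $T_{CM}$ itself in the degenerate case above.

Tests of this type were introduced by Van Keilegom, González-Manteiga and Sánchez Sellero (2008), building on Akritas and Van Keilegom (2001). Escanciano, Pardo-Fernández and Van Keilegom (2018) constructed distribution-free versions. These papers work at first order. For weighted residual processes in parametric models, Tan, Guo and Zhu (2022) found that a martingale transformation, which removes the translation term, lowers the detection rate to $n^{-1/4}$. We know of no earlier second-order limit theory for $T_{CM}$ or $T_n$.

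The rate $n^{-1/2}h^{-d/4}$ of smoothing-based tests is classical [Härdle and Mammen (1993), Dette and von Lieres und Wilkau (2001)]. So is the minimax rate [Ingster (1993); for additivity in white noise, Abramovich, De Feis and Sapatinas (2009)]. What is new is that a comparison of residual distributions attains these rates.

Several ingredients have precedents. A squared $L_2$-norm turning into an $L_1$-norm is known for the Bahadur–Kiefer process [Csörgő and Shi (2005)]. The second-order bias of the residual distribution resembles that found by Mammen (1996) in linear models of growing dimension. Our variance constant is the one known for $L_1$-norms of kernel density estimators [Csörgő and Horváth (1988), Giné, Mason and Zaitsev (2003)].

Section 2 contains the expansion and the limit law of $T_n$. Section 3 gives the test, and Section 4 returns to $T_{CM}$. The proofs are in the Appendix.

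## 2 The distance between the residual distributions

Let $d\ge2$, and let $\hat m(x)=\sum_j\ell_j(x)Y_j$ be the local polynomial estimator of degree $p$ with bandwidth $h$ and kernel $K(u)=\prod_l k(u_l)$. Put $\hat\sigma^2(x)=\sum_j\ell_j(x)Y_j^2-\hat m(x)^2$. The statistics below may be defined arbitrarily on the asymptotically negligible event that an estimator is undefined or some $\hat\sigma^2(X_i)\le0$.

Write $(x_l,X_{j,-l})$ for $X_j$ with its $l$th coordinate replaced by $x_l$. The marginal integration estimator is
$$\tilde m(x)=\sum_{l=1}^d\frac1n\sum_{j=1}^n\hat m(x_l,X_{j,-l})-\frac{d-1}n\sum_{j=1}^nY_j=:\sum_j\tilde\ell_j(x)Y_j .$$
Its population counterpart is the operator $\mathcal Mg(x)=\sum_lEg(x_l,X_{-l})-(d-1)Eg(X)$. We adjust the intercept by setting
$$\check m=\tilde m+\hat c,\qquad \hat c=\frac{\sum_i(\hat m-\tilde m)(X_i)/\hat\sigma(X_i)}{\sum_i1/\hat\sigma(X_i)} .$$

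Let $\hat F$ be the empirical distribution function of $\hat\varepsilon_i=\{Y_i-\hat m(X_i)\}/\hat\sigma(X_i)$. Define $\tilde F$ and $\check F$ likewise, with $\tilde m$ and $\check m$ in place of $\hat m$. Then $\hat F$ and $\check F$ have the same mean. We compare
$$T_n=n\int(\hat F-\check F)^2\,d\hat F\qquad\text{and}\qquad L_n=\frac1n\sum_{i=1}^n\frac{|\hat m(X_i)-\check m(X_i)|}{\hat\sigma(X_i)} .$$

Our assumptions are as follows.

- **(A1)** $k$ is a symmetric Lipschitz probability density, positive on $(-1,1)$ and zero elsewhere.
- **(A2)** $X$ takes values in $[0,1]^d$ and has a density $f_X$ that is Lipschitz and positive on this cube.
- **(A3)** $m$ and $\sigma$ belong to a fixed ball $\mathcal H$, centred at zero, of the Hölder space of order $s$, where $1\le s\le p+1$. The function $\sigma$ is fixed and positive, while $m$ may depend on $n$.
- **(A4)** $f$ is positive and infinitely differentiable, and $\sup_y|y^af^{(b)}(y)|<\infty$ for all integers $a,b\ge0$.

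For $a=2,3,4$ we use the bandwidth condition

- **(B$_a$)** $nh^{2s+d/2}\to0$, and $nh^{ad}\ge n^\eta$ for some $\eta>0$ and all large $n$.

For $s=p+1$, the bandwidth condition of Neumeyer and Van Keilegom (2008) implies (B$_3$). Condition (A4) is stronger than their assumption on the errors. It covers normal, logistic and Gumbel errors and finite normal mixtures.

Put $c_2=\int f^2$ and $a_n=n^{-1/2}h^{-d/4}$. We consider
$$m=m_0+a_ng,\qquad m_0\in\mathcal H\text{ additive},\quad g\in\mathcal H\text{ fixed}. \tag{2.1}$$
The choice $g=0$ gives the null hypothesis.

**Theorem 2.1** *Assume (A1)–(A4), (B$_2$) and (2.1).*

*(i) If $nh^{3d}\to\infty$, then $T_n/L_n\to c_2$ in probability. If $f$ is not normal, this convergence holds only if $nh^{3d}\to\infty$, and $T_n/L_n\to\infty$ in probability if $nh^{3d}\to0$.*

*(ii) Under (B$_3$),*
$$T_n=c_2L_n+\beta_n+o_P(n^{-1/2}),$$
*where $0\le\beta_n=O_P((nh^{2d})^{-1})$ depends neither on the realized errors nor on $g$. Under (B$_4$), $\beta_n=o_P(n^{-1/2})$.*

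Explicitly, $\beta_n=n\int\nu_0^2\,dF$, with $\nu_0$ as in Lemma A.4 for $m=m_0$.

For the limit law, let $K^*$ be the equivalent kernel. This is the product of $K$ and a polynomial of degree at most $p$ for which $\int K^*P=P(0)$ for all polynomials $P$ of that degree. Put $\kappa=\int (K^*)^2$, $\varrho=(K^**K^*)/\kappa$ and
$$V=\frac{2\kappa}{\pi}\int\Big\{\varrho(u)\arcsin\varrho(u)+\sqrt{1-\varrho(u)^2}-1\Big\}\,du>0 .$$
The centring term is
$$b_n=\sqrt{\frac2\pi}\,\frac1n\sum_{i=1}^nv_i,\qquad v_i^2=\sum_j\{\ell_j(X_i)-\tilde\ell_j(X_i)\}^2\frac{\sigma^2(X_j)}{\sigma^2(X_i)} .$$
Finally, let $g^\perp=g-\mathcal Mg-c_g$, with the constant $c_g$ chosen so that $E[g^\perp(X)/\sigma(X)]=0$. Then $g^\perp=0$ exactly when $g$ is additive.

**Corollary 2.2** *Assume (A1)–(A4), (B$_3$) and (2.1). Then*
$$n^{1/2}\Big(\frac{T_n-\beta_n}{c_2}-b_n\Big)\xrightarrow{d}N\Big(\frac1{\sqrt{2\pi\kappa}}\int\frac{g^\perp(x)^2}{\sigma^2(x)}f_X(x)^{3/2}\,dx,\ V\Big).$$

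The variance $V$ depends only on $k$, $p$ and $d$. The mean is positive for every non-additive $g$.

## 3 Testing for additivity

Let $\hat b_n$ be $b_n$ with $\hat\sigma$ in place of $\sigma$, and let
$$\hat c_2=\frac{n^{1/4}}2\int\{\hat F(y+n^{-1/4})-\hat F(y-n^{-1/4})\}\,d\hat F(y).$$
With $z_{1-\alpha}$ the standard normal quantile, we reject additivity if
$$T_n>\hat c_2\{\hat b_n+z_{1-\alpha}(V/n)^{1/2}\}. \tag{3.1}$$
Let $\operatorname{dist}(m)$ be the distance in $L_1([0,1]^d)$ from $m$ to the additive functions.

**Theorem 3.1** *Assume (A1)–(A4) and (B$_4$).*

*(i) The probability of (3.1) tends to $\alpha$, uniformly over additive $m\in\mathcal H$.*

*(ii) If $\rho_n/a_n\to\infty$, it tends to one, uniformly over $m\in\mathcal H$ with $\operatorname{dist}(m)\ge\rho_n$.*

**Corollary 3.2** *Assume (A1)–(A4) with $s>7d/4$. If $\rho_nn^{2s/(4s+d)}\to\infty$, there is a bandwidth sequence for which (3.1) has asymptotic level $\alpha$ and is uniformly consistent against $\{m\in\mathcal H:\operatorname{dist}(m)\ge\rho_n\}$. If $\rho_nn^{2s/(4s+d)}\to0$, no test has these two properties in the model with uniform design, $\sigma=1$ and normal errors.*

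**Remark 3.3** Let $\tilde m$ instead be the least squares fit of a linear model with an intercept and finitely many linearly independent regressors in $\mathcal H$. Its weights are $O(1/n)$. The proofs of Theorem 2.1, Corollary 2.2 and Theorem 3.1 then apply for every $d\ge1$, with the linear model as hypothesis. One takes $\tilde w_{ij}=1/n$ in (A.3), and lets $\mathcal M$ and $\mathcal M_n$ be the population and empirical least squares projections.

## 4 The statistic without intercept adjustment

We now consider $T_{CM}$ under alternatives
$$m=m_0+\rho_ng,\qquad m_0\in\mathcal H\text{ additive},\quad g\in\mathcal H\text{ fixed}. \tag{4.1}$$
For $t\ge0$, let $k_t^*$ be the univariate equivalent kernel of degree $p$ for $k$ restricted to $[-t,\infty)$. Define
$$\Omega=\int_0^2\Big\{1-\int_0^\infty k_t^*(u-t)\,dt\Big\}^2du .$$
Let $f_{X,l}$ be the density of the $l$th covariate.

**Theorem 4.1** *Assume (A1)–(A4), (B$_3$) and (4.1).*

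*(i) Suppose that $nh^{2s}\to0$, $E[(g-\mathcal Mg)(X)/\sigma(X)]=0$ and $\rho_n=o(n^{-1/4})$. Then $T_{CM}$ differs by $o_P(1)$ from the statistic computed from the same covariates and errors with $m=m_0$.*

*(ii) Suppose that $\sigma$ is constant, the coordinates of $X$ are independent, and $nh^{2s-1}\to0$. Then $\Omega>0$, and for every $g$ and every $\rho_n=o((h/n)^{1/4})$,*
$$\frac{T_{CM}}h\xrightarrow{d}(d-1)^2\,\Omega\int f^3\cdot\sum_{l=1}^d\{f_{X,l}(0)+f_{X,l}(1)\}\cdot\chi_1^2 .$$

By (i), the power of $T_{CM}$ at rates faster than $n^{-1/4}$ comes from a single linear functional of $g$. In the setting of (ii) this functional vanishes identically. The limit is then generated by the errors of observations within distance $2h$ of the boundary, and it is the same under the hypothesis and under the stated alternatives.

Since $a_n=o((h/n)^{1/4})$, adjusting the intercept improves the detection rate in every non-additive direction in that setting. Where the functional is nonzero, the adjustment gives up the $n^{-1/2}$ power that it provides. We do not treat the Kolmogorov–Smirnov statistic.

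## Appendix: Proofs

Throughout, (A1)–(A4) and (B$_2$) are assumed. Put $\delta=(nh^d)^{-1/2}$. For large $n$,
$$a_n^2=\delta n^{-1/2},\qquad h^s=o(a_n),\qquad n^{-1/2}\le a_n\le\delta\le n^{-(1+\eta)/4},$$
and $h$ is bounded by a negative power of $n$. A bar denotes an average over $i$. We write $m_i=m(X_i)$, $\sigma_i=\sigma(X_i)$ and $\ell_{ij}=\ell_j(X_i)$, and use the maximum norm on $\mathbb R^d$. Constants are uniform in $m\in\mathcal H$.

**The design.** Bernstein's inequality, discretization and the Borel–Cantelli lemma give two standard facts, almost surely for large $n$. First, a set that confines $a$ coordinates to intervals of length $O(h)$ contains $O(nh^a)$ design points. Second, averages $\delta^2\sum_j\phi((X_j-x)/h)$ are uniformly within $O(\delta\log n)$ of their expectations. Here $\phi$ is compactly supported and Lipschitz, and may depend in a Lipschitz way on a bounded Euclidean parameter.

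Unless stated otherwise, we condition on such a design. The normal equations give
$$\ell_j(x)=\frac{\delta^2}{f_X(x)}\Big\{K_x^*\Big(\frac{X_j-x}h\Big)+O(h+\delta\log n)\Big\}1\{|X_j-x|\le h\}, \tag{A.1}$$
where $K_x^*$ is the uniformly bounded equivalent kernel for $K$ restricted to $\{u:x+hu\in[0,1]^d\}$.

Polynomial reproduction gives $\sum_j\ell_j(x)u(X_j)=u(x)+O(h^s)$ for $u$ in a Hölder ball. Let $\mathcal M_n$ be $\mathcal M$ with the empirical law of the design in place of the law of $X$. It leaves additive functions unchanged, and
$$E(\hat m-\tilde m)(x)=(m-\mathcal M_nm)(x)+O(h^s). \tag{A.2}$$
Define
$$\tilde w_{ij}=\frac1{nh}\sum_l1\{|X_{il}-X_{jl}|\le h\}+\frac1n,\qquad w_{ij}=\delta^21\{|X_i-X_j|\le h\}+\tilde w_{ij}. \tag{A.3}$$
Then $|\ell_{ij}|\le Cw_{ij}$ and $|\tilde\ell_j(X_i)|\le C\tilde w_{ij}$. The symmetric matrix $(w_{ij})$ has entries $O(\delta^2)$ and bounded row sums, hence bounded operator norm.

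**Probabilistic notation.** We write $\xi\prec a$, or $\xi=O_\prec(a)$, if $\|\xi\|_q=(E|\xi|^q)^{1/q}\le n^{o(1)}a$ for every fixed $q$, uniformly in all indices. Such bounds are preserved by products, averages, conditional expectations and maxima over polynomially many variables. We write $O^*(a)$ for a term that is $O_P(n^\epsilon a)$ for every $\epsilon>0$. *Negligible* means $O(n^{-A})$ for every $A$. The norm and inner product of $L_2(F)$ are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$.

Let $E_j$ integrate out $\varepsilon_j$, and let $\nabla_j=1-E_j$. Burkholder's inequality gives, for $q\ge2$,
$$\|\xi-E\xi\|_q^2\le C_q\sum_j\|\nabla_j\xi\|_q^2. \tag{A.4}$$
If $E_i\xi_i=0$ for all $i$, then $E\xi_i\xi_j=E[\nabla_j\xi_i\,\nabla_i\xi_j]$, because the $\nabla_j$ are commuting orthogonal projections. This yields a discrete form of the Skorokhod bound:
$$E\Big(\sum_i\xi_i\Big)^2\le\sum_iE\xi_i^2+\sum_{i\ne j}E(\nabla_j\xi_i)^2. \tag{A.5}$$

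**A setting that covers both statistics.** Put
$$A_i=\sum_j\ell_{ij}\frac{Y_j-m_i}{\sigma_i},\qquad B_i=\sum_j\ell_{ij}\frac{(Y_j-m_i)^2}{\sigma_i^2}-1,\qquad Q_i=\frac{\sigma_i}{\hat\sigma(X_i)}=(1+B_i-A_i^2)^{-1/2}.$$
Then $\hat\varepsilon_i=(\varepsilon_i-A_i)Q_i$, and $EA_i$ and $EB_i$ are $O(h^s)$. Consider any variables
$$U_i=r_i+Z_i,\qquad Z_i=\sum_j\alpha_{ij}\varepsilon_j,\qquad |r_i|\le C,\quad|\alpha_{ij}|\le Cw_{ij},$$
with nonrandom $r_i$ and $\alpha_{ij}$. Write
$$\gamma^2=\overline{r_i^2},\qquad\delta_i=\delta+|r_i|,\qquad\delta_*=\delta+\gamma .$$
Thus $\overline{\delta_i^2}\le\delta_*^2$, and $A_i,B_i,Z_i\prec\delta$ by (A.4). Let $D_1,\dots,D_n$ satisfy
$$\max_i|D_i-U_iQ_i|=O^*(\delta_*n^{-1/2}). \tag{A.6}$$
We shall expand $T(D)=n\int(\hat F-F_D)^2d\hat F$, where $F_D$ is the empirical distribution function of the $\hat\varepsilon_i+D_i$.

We first truncate. Choose $M=n^{o(1)}$ such that $P(|\varepsilon|>M)$ is negligible, and put $\mathcal Y=[-2M,2M]$. Let $\chi(x)=M\chi_0(x/M)$, where $\chi_0$ is smooth and compactly supported, $|\chi_0'|\le1$, and $\chi_0(x)=x$ on $[-3,3]$. In $A_i$, $B_i$ and $Z_i$, replace every $\varepsilon_j$ by $\chi(\varepsilon_j)$. In $Q_i$, replace $(1+t)^{-1/2}$ by a smooth function with bounded derivatives and values in $[0.9,1.1]$ that agrees with it near zero. These changes matter only on a negligible event, and they alter the moments of $A_i$, $B_i$ and $Z_i$ negligibly.

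For $u=0,1$ let
$$R_i^u=\varepsilon_i-\chi(\varepsilon_i)+\{\chi(\varepsilon_i)-A_i+uU_i\}Q_i,$$
and let $F_n^u$ be the empirical distribution function of the $R_i^u$. Outside a negligible event, $R_i^u=\hat\varepsilon_i+uU_iQ_i\in\mathcal Y$ for all $i$.

Let $S_i=(A_i',B_i',Z_i')$ be $(A_i,B_i,Z_i)$ with the summands $j=i$ removed. Then $S_i\prec\delta$, $|S_i|\le CM^2$, and
$$S_i=\text{const}+\sum_{j\ne i}\psi_{ij}(\varepsilon_j),$$
where $\psi_{ij}$ and each of its derivatives are bounded by $n^{o(1)}w_{ij}$.

Let $\xi$ be $\overline{Z_i'S_i}$, or $\overline{r_i'S_i}$ with nonrandom $|r_i'|\le|r_i|$. Then $\nabla_j\xi\prec n^{-1}\sum_iw_{ij}\delta_i$, so (A.4) gives
$$\xi-E\xi\prec\delta_*n^{-1/2}. \tag{A.7}$$
Since $Q_i=1-B_i'/2+O_\prec(\delta^2)$ and $\delta^2\le n^{-1/2}$, it follows that
$$\overline{U_iQ_i}=\bar r+\bar Z-\tfrac12E\,\overline{(r_i+Z_i')B_i'}+O_\prec(\delta_*n^{-1/2}). \tag{A.8}$$
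The expectation in (A.8) is $O(\delta\delta_*)$.

**Lemma A.1** *(a) We have $R_i^u=R_i^u(\varepsilon_i,S_i)$. For $x\in\mathbb R$ and $|S|\le CM^2$, the function $R_i^u(x,S)-x$ and each of its partial derivatives are bounded by $n^{o(1)}$, and $|\partial_xR_i^u-1|\le1/4$. Hence*
$$\{R_i^u\le y\}=\{\varepsilon_i\le\tau_i^u(y)\},$$
*where $\tau_i^u(y)-y$ is a function of $(y,S_i)$ with the same $n^{o(1)}$ bounds.*

*(b) $\sup_y|\tau_i^u(y)-y|\prec\delta+u|r_i|$ and $\sup_y|\partial_y\tau_i^u(y)-1|\prec\delta$.*

*(c) For $y\in\mathcal Y$,*
$$\tau_i^0(y)=y+A_i'+\tfrac y2B_i'+O_\prec(\delta^2),\qquad\tau_i^0(y)-\tau_i^1(y)=r_i+Z_i'+\alpha_{ii}y+O_\prec(\delta^2\delta_i).$$

**Proof.** As functions of $x=\varepsilon_i$,
$$A_i=A_i'+\ell_{ii}\chi(x),\qquad B_i=B_i'+\ell_{ii}\chi(x)^2,\qquad U_i=r_i+Z_i'+\alpha_{ii}\chi(x).$$
Thus $R_i^u-x=\chi(x)(Q_i-1)+(uU_i-A_i)Q_i$ and $\partial_xR_i^u=1+\chi'(x)(Q_i-1)+O(n^{o(1)}\delta^2)$. Parts (a) and (b) follow from these formulas and the inverse function theorem.

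For $y\in\mathcal Y$, outside a negligible event, $\tau_i^u(y)$ lies in $[-3M,3M]$ and solves
$$x=A_i+y(1+B_i-A_i^2)^{1/2}-uU_i .$$
The sum of the first two terms on the right has $x$-derivative $O(n^{o(1)}\delta^2)$. Expanding the equation for $u=0$, and subtracting the equations for $u=0$ and $u=1$, gives (c). $\square$

The next lemma controls the dependence between residuals.

**Lemma A.2** *Let $\mathcal I$ be a set of a fixed number of distinct indices. For $a\in\mathcal I$, let $I_a$ be an interval or a half-line, $u_a\in\{0,1\}$, $k_a\ge1$ a fixed integer, and $\eta_a=\nabla_a1\{R_a^{u_a}\in I_a\}$. Put $\mathcal I_1=\{a:k_a=1\}$ and $\omega_a=\sum_{b\in\mathcal I\setminus\{a\}}w_{ab}$. Then*
$$\Big|E\prod_{a\in\mathcal I}\eta_a^{k_a}\Big|\le n^{o(1)}\prod_{a\in\mathcal I}(1\wedge|I_a|)\prod_{a\in\mathcal I_1}\omega_a .$$
*If $|\mathcal I_1|=q_1$ and $|\mathcal I\setminus\mathcal I_1|=q_2$, the sum of $\prod_{a\in\mathcal I_1}\omega_a$ over all choices of indices is $O(n^{q_2}(n\delta^2)^{q_1/2})$.*

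**Proof.** The case of one index is immediate, so let $|\mathcal I|\ge2$. Condition on the errors outside $\mathcal I$, and write $x$ for the remaining ones. For $a\in\mathcal I_1$ and $\theta_a\in[0,\omega_a]$, replace $\psi_{ba}$ by $(\theta_a/\omega_a)\psi_{ba}$ in every $S_b$ with $b\in\mathcal I\setminus\{a\}$. Let $J(\theta)$ be the resulting expectation. We have to bound $J(\omega)$.

If $\theta_a=0$, only the factor $\eta_a$ depends on $x_a$, and it integrates to zero. So $J(\theta)=0$ whenever a coordinate of $\theta$ vanishes. Consequently $J(\omega)$ is the integral of $(\prod_{a\in\mathcal I_1}\partial_{\theta_a})J$ over $\prod_{a\in\mathcal I_1}[0,\omega_a]$.

To bound this derivative, substitute $z_a=R_a^{u_a}$. The map $x\mapsto z-x$ is a contraction, since its Jacobian has diagonal entries of size at most $1/4$ and off-diagonal entries $o(1)$. Because $w_{ba}\le\omega_a$, this map and its derivatives in $(\theta,x)$ are bounded by $n^{o(1)}$. Hence $x\mapsto z$ is a diffeomorphism, and $x(\theta,z)-z$ obeys the same bounds. We obtain
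$$J(\theta)=\int\prod_{a\in\mathcal I}\Big[(1\{z_a\in I_a\}-P_a)^{k_a}f(x_a(\theta,z))\Big]\det\frac{\partial x}{\partial z}\,dz,$$
where $P_a$ is the $F$-measure of $\tau_a^{u_a}(I_a)$.

The indicators no longer depend on $\theta$. By Lemma A.1(a), $P_a$ and its $\theta$-derivatives are at most $n^{o(1)}(1\wedge|I_a|)$. By (A4), $f(x_a)$ and its $\theta$-derivatives are at most $n^{o(1)}(1+z_a^2)^{-1}$. Differentiating under the integral proves the first assertion.

For the second, expand $\prod\omega_a$ into directed graphs without loops in which each vertex of $\mathcal I_1$ has one outgoing edge and the other vertices have none. Each component is either a tree rooted outside $\mathcal I_1$ or contains exactly one cycle. There are at most $q_1/2$ cycles. Bound one edge of each cycle by $C\delta^2$, and sum over leaves successively using $\sum_jw_{ij}\le C$. A tree contributes $O(n)$, and a component with a cycle contributes $O(n\delta^2)$. As $n\delta^2\ge1$, the assertion follows. $\square$

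**Lemma A.3** *For $1/n\le\lambda\le1$ and $u=0,1$,*
$$\sup_{|I|\le\lambda}|F_n^u(I)-F(I)|\prec(\lambda/n)^{1/2}+\lambda(\delta+u\gamma),$$
*where the supremum is over intervals.*

**Proof.** Fix $I$, let $\eta_i=\nabla_i1\{R_i^u\in I\}$, and expand $E(\sum_i\eta_i)^{2q}$. Consider the terms with $q_1$ single and $q_2$ repeated indices, so that $q_1+2q_2\le2q$. By Lemma A.2 they contribute at most
$$n^{o(1)}(n\lambda)^{q_2}(n\delta^2\lambda^2)^{q_1/2}\le n^{o(1)}(n\lambda)^q .$$
Thus $\bar\eta\prec(\lambda/n)^{1/2}$. By Lemma A.1(b),
$$E_i1\{R_i^u\in I\}=\int_If(\tau_i^u)\,\partial_y\tau_i^u\,dy=F(I)+O_\prec(\lambda(\delta+u|r_i|)).$$
Take the maximum over intervals with endpoints on a grid of mesh $1/n$ in $\mathcal Y$, and use monotonicity. $\square$

Now decompose $G=F_n^0-F_n^1$ as $G=\mu+W$, where $\mu=\overline{\mu_i}$, $W=\overline{\xi_i}$ and
$$\mu_i(y)=F(\tau_i^0(y))-F(\tau_i^1(y)),\qquad\xi_i(y)=1\{R_i^0\le y\}-1\{R_i^1\le y\}-\mu_i(y).$$
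Note that $E_i\xi_i=0$ and $\sup_y|\mu_i(y)|\prec\delta_i$.

**Lemma A.4** *On $\mathcal Y$ we have $\mu=f\bar D+\nu_0+\nu_r+e_1+e_2$, where*
$$\nu_0(y)=yf(y)\,\overline{\alpha_{ii}}+f'(y)\,E\,\overline{Z_i'(A_i'-Z_i'/2)}+\tfrac12\{yf'(y)+f(y)\}\,E\,\overline{Z_i'B_i'},$$
$$\nu_r(y)=\overline{F(y)-F(y-r_i)-r_if(y)} .$$
*The function $e_1$ is nonrandom and bounded by $n^{o(1)}\gamma h^s$, and $e_2$ has $L_2(\mathcal Y,dy)$-norm $O^*(\delta_*n^{-1/2})$. Moreover, $\sup|\nu_0|\le C\delta^2$, $\sup|\nu_r|\le C\gamma^2$ and $\|\nu_r\|_F\ge c\gamma^2$ for a constant $c>0$.*

**Proof.** By Lemma A.1(c) and Taylor's formula, up to terms $O_\prec(\delta^2\delta_i)$,
$$\begin{aligned}\mu_i(y)&=(r_i+Z_i'+\alpha_{ii}y)\int_0^1\big\{f(y-tr_i)+f'(y-tr_i)(A_i'+\tfrac y2B_i'-tZ_i')\big\}\,dt\\&=F(y)-F(y-r_i)+(Z_i'+\alpha_{ii}y)f(y)+f'(y)Z_i'(A_i'+\tfrac y2B_i'-\tfrac12Z_i')+\lambda_i(y)^\top S_i,\end{aligned}$$
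with nonrandom $|\lambda_i(y)|\le n^{o(1)}|r_i|$. Average over $i$, and use (A.7) and $ES_i=O(h^s+\delta^2)$. Then express $\overline{Z_i'}=\bar Z+O_\prec(\delta^2n^{-1/2})$ through $\bar D$ by (A.6) and (A.8). This gives the expansion.

The bound on $\nu_0$ is immediate. By Taylor's formula, $\nu_r=-\frac12\gamma^2f'*P$ for a probability measure $P$ on a fixed compact interval. The map $P\mapsto\|f'*P\|_F$ is weakly continuous. It is positive because $f>0$ and the density $f*P$ is not constant. Weak compactness gives the lower bound. $\square$

**Lemma A.5** *(a) $\sup_yEW(y)^2\le n^{o(1)}\delta_*/n$.*

*(b) For nonrandom $\phi$ with $\|\phi\|_F\le1$, $\langle W,\phi\rangle=O^*(\delta_*n^{-1/2})$.*

*(c) $n\|W\|_F^2=c_2\overline{|D_i|}+O^*(\delta_*^{3/2})$.*

**Proof.** In this proof, $\lesssim$ denotes an inequality up to a factor $n^{o(1)}$.

(a) We have $E\xi_i(y)^2\lesssim\delta_i$. For $i\ne j$, Lemma A.2 gives $|E\xi_i(y)\xi_j(y)|\lesssim w_{ij}^2$. Summing proves (a).

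For the other parts define the envelopes
$$\mathcal E_i^a(y)=\sum_{u=0,1}1\{|\varepsilon_i-\tau_i^u(y)|\le a\}+(a\wedge1).$$
They satisfy $\mathcal E_i^a\le3$, $\int\mathcal E_i^a\,dF\le Ca$ and $E\mathcal E_i^a(y)\le Ca$. For $i\ne j$, the pair $(\varepsilon_i-\tau_i^u(y),\varepsilon_j-\tau_j^{u'}(y))$ has a bounded density, since the Jacobian of the map from $(\varepsilon_i,\varepsilon_j)$ is uniformly close to the identity. So $E\mathcal E_i^a(y)\mathcal E_j^b(y)\le Cab$. It follows that
$$E\langle\mathcal E_i^a,|\phi|\rangle^2\le Ca^2,\qquad E\langle\mathcal E_i^a,\mathcal E_j^b\rangle^2\le Cab(a\wedge b). \tag{A.9}$$

Fix $\epsilon>0$. By Lemma A.1, outside a negligible event, $|\xi_i|\le C\mathcal E_i^a$ with $a=n^\epsilon\delta_i$. Also, any change of $\varepsilon_j$, $j\ne i$, changes $\xi_i$ by at most $C\mathcal E_i^a$ with $a=n^\epsilon w_{ij}$.

(b) By (A.5) and (A.9),
$$n^2E\langle W,\phi\rangle^2\lesssim\sum_i\delta_i^2+\sum_{i,j}w_{ij}^2\lesssim n\delta_*^2 .$$

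(c) Put $\Gamma_{ij}=\langle\xi_i,\xi_j\rangle$. The diagonal terms are
$$\Gamma_{ii}=|F(R_i^1)-F(R_i^0)|+O_\prec(\delta_i^2)=f(\varepsilon_i)|r_i+Z_i'|+O_\prec(\delta_i^2).$$
Since $Ef(\varepsilon_i)=c_2$, (A.5) shows that the average of $\{f(\varepsilon_i)-c_2\}|r_i+Z_i'|$ is $O^*(\delta_*n^{-1/2})$. Hence $\overline{\Gamma_{ii}}=c_2\overline{|D_i|}+O^*(\delta_*^2)$.

For the off-diagonal terms we use
$$\Big(\sum_{i\ne j}\Gamma_{ij}\Big)^2\le\sum_{i,j,k,l\text{ distinct}}\Gamma_{ij}\Gamma_{kl}+4\sum_i\Big(\sum_{j\ne i}\Gamma_{ij}\Big)^2. \tag{A.10}$$
Apply Lemma A.2 with four half-lines to $E\xi_i(y)\xi_j(y)\xi_k(z)\xi_l(z)$. This shows that the first sum has expectation $\lesssim n^2\delta^4$.

In the second sum write $\Gamma_{ij}=\nabla_j\Gamma_{ij}+E_j\Gamma_{ij}$. By (A.9), $E\Gamma_{ij}^2\lesssim(\delta_i\delta_j)^{3/2}$. For $l\notin\{i,j\}$, let a dagger indicate that $\varepsilon_l$ is replaced by an independent copy. Then
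$$\Gamma_{ij}-\Gamma_{ij}^\dagger=\langle\xi_i-\xi_i^\dagger,\xi_j\rangle+\langle\xi_i^\dagger,\xi_j-\xi_j^\dagger\rangle .$$
Exchangeability and (A.9) give $E(\nabla_l\Gamma_{ij})^2\lesssim w_{il}^2\delta_j+w_{jl}^2\delta_i$. The sum over $l$ is $\lesssim\delta^2(\delta_i+\delta_j)\le2(\delta_i\delta_j)^{3/2}$. So, by (A.5),
$$\sum_iE\Big(\sum_{j\ne i}\nabla_j\Gamma_{ij}\Big)^2\lesssim\sum_{i,j}(\delta_i\delta_j)^{3/2}\le n^2\delta_*^3 .$$

Finally, let $\xi_i^\circ$ be $\xi_i$ evaluated at $\varepsilon_j=0$. Then $E_j\Gamma_{ij}=E_j\langle\xi_i-\xi_i^\circ,\xi_j\rangle$. The first factor has an envelope that does not involve $\varepsilon_j$ and whose $F$-integral is $\lesssim w_{ij}$. Also, $E_j|\xi_j|\le2|\mu_j|$. Therefore $E_j\Gamma_{ij}\prec w_{ij}\delta_j$, and
$$\sum_iE\Big(\sum_{j\ne i}E_j\Gamma_{ij}\Big)^2\lesssim n\delta_*^2 .$$
Altogether (A.10) has expectation $\lesssim n^2\delta_*^3$, which proves (c). $\square$

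**Lemma A.6** *Let $t^2=\delta_*+n\delta_*^4+n\bar D^2$ and $\zeta=(n\delta_*)^{-1/4}$. Then*
$$T(D)=c_2\overline{|D_i|}+n\|\mu\|_F^2+O^*(t^2\zeta+t\delta_*).$$
*The remainder is always $O^*(n^{-1/8}t^2)$. It is $o_P(n^{-1/2})$ if $\bar D=0$ and $n\delta_*^3=O(n^{-\epsilon})$ for some $\epsilon>0$.*

**Proof.** Lemmas A.4 and A.5(a) give $n\int_{\mathcal Y}G^2dy=O^*(t^2)$.

We first replace $d\hat F$ by $dF$. Divide $\mathcal Y$ into intervals of equal length $\lambda\asymp(\delta_*/n)^{1/2}$, and let $G_\lambda$ be the step function that agrees with $G$ at their left endpoints. By (A.6) and Lemma A.3,
$$n^{1/2}\sup|F_D-F_n^1|=O^*(\delta_*),\qquad n^{1/2}\sup_{\mathcal Y}|G-G_\lambda|=O^*(\delta_*^{1/2}\zeta+\delta_*^{3/2}).$$
Both bounds are $O^*(t\zeta+\delta_*)$.

By Lemma A.3 and $\delta=O(\zeta)$, the intervals of the partition satisfy $\max_I|\hat F(I)-F(I)|=O^*(\lambda\zeta)$. So $n\int G_\lambda^2\,d(\hat F-F)=O^*(t^2\zeta)$. The triangle inequality in $L_2(\hat F)$ and in $L_2(F)$ now yields
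$$T(D)=n\|G\|_F^2+O^*(t^2\zeta+t\delta_*).$$

Let $\Pi$ be the orthogonal projection in $L_2(F)$ onto the nonrandom span of $f$ and $(\nu_0+\nu_r+e_1)1_{\mathcal Y}$. By Lemmas A.4 and A.5(b), both $\|\mu-\Pi\mu\|_F$ and $\|\Pi W\|_F$ are $O^*(\delta_*n^{-1/2})$. Thus
$$n\langle W,\mu\rangle=n\langle\Pi W,\mu\rangle+n\langle W,\mu-\Pi\mu\rangle=O^*(t\delta_*),$$
and Lemma A.5(c) gives the expansion.

The general remainder bound follows from $\zeta\le n^{-1/8}$ and $t\ge\max(\delta_*^{1/2},n^{1/2}\delta_*^2)\ge n^{1/6}\delta_*$. In the last case $t^2=O(\delta_*)$, so the remainder is $O^*(n^{-1/2}(n\delta_*^3)^{1/4})$. $\square$

**The adjusted fit.** For $T_n$ we take $D_i=(\hat m-\check m)(X_i)/\hat\sigma(X_i)$, so that $\bar D=0$ and $\overline{|D_i|}=L_n$. We must verify (A.6).

Let $c^*$ be $\hat c$ with $\sigma$ in place of $\hat\sigma$, and let $U_i^*=\{(\hat m-\tilde m)(X_i)-c^*\}/\sigma_i$. These variables have the form required above, and their average is zero. Moreover,
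$$\hat c-c^*=\overline{U_i^*Q_i}\,\big/\,\overline{Q_i/\sigma_i}.$$
By (A.8) and $Q_i-1\prec\delta$, this equals $e+O^*(\delta_*n^{-1/2})$ for a nonrandom $e=O(\delta\delta_*)$. So (A.6) holds with $U_i=U_i^*-e/\sigma_i$. Passing from $U_i^*$ to $U_i$ changes $\delta_*$ only by a factor $1+O(\delta)$.

By (A.2), for a bounded constant $c_n$,
$$\sigma_ir_i=(m-\mathcal M_nm-c_n)(X_i)+O(h^s). \tag{A.11}$$
Under (2.1) we have $\mathcal M_ng\to\mathcal Mg$ uniformly, for almost every design, and hence
$$r_i=a_n\{g^\perp(X_i)/\sigma_i+o(1)\} \tag{A.12}$$
uniformly in $i$. The weights are $\alpha_{ij}=\alpha_{ij}^0-\tilde\alpha_{ij}$, where $\alpha_{ij}^0=\ell_{ij}\sigma_j/\sigma_i$ and $|\tilde\alpha_{ij}|\le C\tilde w_{ij}$. Since $\sum_j\ell_{ij}=1$, the Cauchy–Schwarz inequality and (A.3) give
$$\sum_j(\alpha_{ij}^0)^2\asymp\delta^2,\qquad\sum_j\tilde\alpha_{ij}^2=O(h\delta^2). \tag{A.13}$$

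**Lemma A.7** *Let $\Psi(x)=E|N+x|-E|N|$, with $N$ standard normal.*

*(a) We have $v_i\asymp\delta$, $L_n=\overline{|U_i|}+O^*(\delta\delta_*)$, $\operatorname{Var}\overline{|U_i|}=O(1/n)$ and*
$$E\,\overline{|U_i|}=b_n+\overline{v_i\Psi(r_i/v_i)}+o(n^{-1/2}).$$

*(b) Under (2.1), $n^{1/2}(L_n-b_n)$ has the normal limit in Corollary 2.2.*

**Proof.** We may use the untruncated $Z_i$ here.

(a) The coefficients of the errors in $c^*$ are $O(1/n)$, so $\operatorname{Var}Z_i=v_i^2+O(1/n)$. With (A.13), this gives $v_i\asymp\delta$ and $(\operatorname{Var}Z_i)^{1/2}=v_i+o(n^{-1/2})$. The next two claims follow from (A.6) and (A.4).

For a sum of independent centred variables with total variance one, the Wasserstein distance to $N$ is at most a constant times the sum of the third absolute moments [Chen, Goldstein and Shao (2011)]. Replacing $Z_i$ by a centred normal variable of the same variance therefore changes $E|r_i+Z_i|$ by $O(\max_j|\alpha_{ij}|)=O(\delta^2)$. This proves the formula for the mean.

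(b) Put $Z_i^0=\sum_j\alpha_{ij}^0\varepsilon_j$. The variables $Z_i^0$ and $Z_k^0$ involve disjoint sets of errors if $|X_i-X_k|>2h$. If $X_i$ is farther than $3h$ from the boundary, (A.1) gives, uniformly,
$$\operatorname{Cov}(Z_i^0,Z_k^0)=\frac{\kappa\delta^2}{f_X(X_i)}\Big\{\varrho\Big(\frac{X_i-X_k}h\Big)+o(1)\Big\}. \tag{A.14}$$
The remaining indices $i$ form a fraction $O(h)$ of the sample. Since $\Psi(x)\sim x^2/\sqrt{2\pi}$ at zero, (A.12)–(A.14) show that $n^{1/2}\,\overline{v_i\Psi(r_i/v_i)}$ converges to the stated mean.

Next we show that
$$\operatorname{Var}\big(\overline{|U_i|}-\overline{|Z_i^0|}\big)=o(1/n). \tag{A.15}$$
We have $U_i-Z_i^0\prec\delta h^{1/4}$. Replacing $\varepsilon_j$ by a copy $\varepsilon_j^\dagger$ changes $U_i$ and $Z_i^0$ by $O_\prec(\delta^2)$. Choose $\epsilon>0$ with $h^{1/4}+\delta\le n^{-2\epsilon}$. Outside a negligible event, $U_i$, $Z_i^0$ and their changed versions have the same sign whenever $|Z_i^0|>\delta n^{-\epsilon}$. The variable in (A.15) thus changes by at most
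$$\frac Cn|\varepsilon_j-\varepsilon_j^\dagger|\Big\{\Big|\sum_i\tilde\alpha_{ij}\operatorname{sgn}Z_i^0\Big|+\sum_iw_{ij}1\{|Z_i^0|\le\delta n^{-\epsilon}\}\Big\}.$$

The expression in braces is bounded. By the Berry–Esseen theorem, $E\operatorname{sgn}Z_i^0$ and $P(|Z_i^0|\le\delta n^{-\epsilon})$ tend to zero uniformly. The variance of the first sum is at most $Cnh^d\max_i\tilde w_{ij}=o(1)$. Hence the expression in braces tends to zero in $L_4$, uniformly in $j$, and (A.4) gives (A.15).

For standard normal variables with correlation $\varrho$, the covariance of the absolute values is $\frac2\pi(\varrho\arcsin\varrho+\sqrt{1-\varrho^2}-1)$. By (A.14), the bivariate central limit theorem and uniform integrability,
$$\sum_k\operatorname{Cov}(|Z_i^0|,|Z_k^0|)\to V$$
uniformly over the interior indices $i$. The sum is bounded for the other indices. Thus $n\operatorname{Var}\overline{|Z_i^0|}\to V$.

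Group the terms of $n^{-1/2}\sum_i(|Z_i^0|-E|Z_i^0|)$ by cubes with side of order $h$. This gives $O(h^{-d})$ centred variables with $L_3$-norms $O(h^{d/2})$ and a dependency graph of bounded degree. For such a sum, with variance bounded away from zero, the Kolmogorov distance to the normal law is at most a constant times the number of terms times the largest third absolute moment [Chen and Shao (2004)]. This is $O(h^{d/2})$, and (b) follows. $\square$

**Proof of Theorem 2.1 and Corollary 2.2.** By (A.12), $\gamma=O(a_n)$. So $\delta_*\asymp\delta$ and $\gamma^2+\gamma h^s=O(\delta n^{-1/2})$. The function $m$ enters $\nu_0$ only through
$$EZ_i'B_i'=\sum_{j\ne i}\alpha_{ij}\ell_{ij}\{\sigma_j^2E\varepsilon^3+2\sigma_j(m_j-m_i)\}/\sigma_i^2 ,$$
up to negligible terms. Replacing $m$ by $m_0$ changes this by $O(\delta^2a_n)=O(\delta n^{-1/2})$. Lemma A.4 therefore gives
$$n^{1/2}\|\mu\|_F=\beta_n^{1/2}+O^*(\delta),\qquad\beta_n\le Cn\delta^4=C(nh^{2d})^{-1}.$$
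By Lemma A.6, with $t^2\asymp\delta+n\delta^4$,
$$T_n=c_2L_n+\beta_n+O^*(t^2\zeta+t\delta).$$
Since $n\delta^3=(nh^{3d})^{-1/2}$, the remainder is $o_P(n^{-1/2})$ under (B$_3$). This proves (ii), and Corollary 2.2 follows from Lemma A.7(b).

Under (B$_2$) alone, $L_n=b_n\{1+o_P(1)\}$ with $b_n\asymp\delta$. Hence
$$T_n/L_n=c_2+\beta_n/b_n+o_P(1+n\delta^3).$$
For (i) it remains to show that $\beta_n\ge cn\delta^4$ when $f$ is not normal.

The coefficient of $f'$ in $\nu_0$ is the average of $\frac12\sum_{j\ne i}\{(\alpha_{ij}^0)^2-\tilde\alpha_{ij}^2\}$. By (A.13) it is at least $c\delta^2$. So it suffices to show that $f'$ is not in the span of $yf$ and $yf'+f$.

Suppose that it is, so that $(1-by)f'=(ay+b)f$ for some $a$ and $b$. If $b\ne0$, evaluation at $y=1/b$ gives $a=-b^2$. Then $f'=bf$, which is impossible for a density on $\mathbb R$. So $b=0$ and $f$ is normal. $\square$

**Proof of Theorem 3.1.** We have $\max_i|\hat\sigma(X_i)-\sigma_i|=O^*(\delta)$, so $\hat b_n=b_n+O^*(\delta^2)$. Lemma A.3 gives
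$$\hat c_2=\overline{f(\hat\varepsilon_i)}+O^*(n^{-3/8}+\delta)=c_2+O^*(n^{-3/8}+\delta).$$
Uniformly in $m\in\mathcal H$, the critical value is therefore
$$c_2\{b_n+z_{1-\alpha}(V/n)^{1/2}\}+o_P(n^{-1/2}).$$
The preceding proofs allow $m_0$ to depend on $n$, so (i) follows from Corollary 2.2 and $\beta_n=o_P(n^{-1/2})$.

For (ii), take any sequence in $\mathcal H$ with $\operatorname{dist}(m)/a_n\to\infty$. The function $u=m-\mathcal M_nm-c_n$ in (A.11) lies in a fixed Hölder ball, and $\int|\ell_j(x)|dx\le C/n$. Hence
$$\operatorname{dist}(m)\le\int|u|\le\int\Big|\sum_j\ell_j(x)u(X_j)\Big|dx+Ch^s\le C\,\overline{|r_i|}+Ch^s .$$
Thus $\overline{|r_i|}/a_n\to\infty$. Under (B$_4$) we have $\delta\le n^{-3/8}$. Passing to subsequences, we distinguish two cases.

Suppose first that $\gamma\le n^{-0.34}$. Lemmas A.6 and A.7(a) give
$$T_n\ge c_2\{b_n+\overline{v_i\Psi(r_i/v_i)}\}-O_P(n^{-1/2}).$$
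The function $\Psi$ is even and convex, with $\Psi(x)\asymp\min(x^2,|x|)$. Since $v_i\asymp\delta$, Jensen's inequality gives
$$\overline{v_i\Psi(r_i/v_i)}\ge c\min\{(\overline{|r_i|})^2/\delta,\ \overline{|r_i|}\}.$$
This is of larger order than $n^{-1/2}$, so the rejection probability tends to one.

Suppose now that $\gamma>n^{-0.34}$. Then $\gamma/\delta\ge n^{0.035}$, and Lemma A.4 gives $\|\mu\|_F\ge c\gamma^2$ with probability tending to one. Also $t^2\le Cn^{0.02}\,n\gamma^4$, so the remainder in Lemma A.6 is $o_P(n\gamma^4)$. Hence $T_n\ge cn\gamma^4\ge cn^{-0.36}$ with probability tending to one. The critical value is only $O_P(n^{-3/8})$. $\square$

**Proof of Corollary 3.2.** Take $h=\epsilon_nn^{-2/(4s+d)}$, with $\epsilon_n\to0$ sufficiently slowly. Then (B$_4$) holds because $s>7d/4$, and $a_n=\epsilon_n^{-d/4}n^{-2s/(4s+d)}=o(\rho_n)$. So Theorem 3.1 applies.

The converse is Ingster's mixture argument. Let $\psi(x)=\prod_l\psi_0(x_l)$, where $\psi_0\ne0$ is smooth, odd and supported in $(-1/2,1/2)$. Divide $[0,1]^d$ into cubes of side $b$ with centres $x_k$. For independent random signs $\theta_k$ put
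$$m_\theta(x)=cb^s\sum_k\theta_k\psi((x-x_k)/b).$$
For small $c$ we have $m_\theta\in\mathcal H$. The function $m_\theta$ is orthogonal to all additive functions, so
$$\operatorname{dist}(m_\theta)\ge\int m_\theta^2\Big/\sup|m_\theta|\ge c'b^s .$$

Choose $b\asymp\rho_n^{1/s}$ with $c'b^s\ge\rho_n$. Under $m=0$, the second moment of the likelihood ratio of the mixture is
$$E_{\theta,\theta'}\Big(\int e^{m_\theta m_{\theta'}}\Big)^n\le e^{Cnb^{4s}}E_{\theta,\theta'}\exp\Big(n\int m_\theta m_{\theta'}\Big)\le\exp(Cnb^{4s}+Cn^2b^{4s+d})\to1 .$$
The total variation distance between the mixture and the null law therefore tends to zero. $\square$

**Proof of Theorem 4.1.** Now take $U_i=(\hat m-\tilde m)(X_i)/\sigma_i$ and $D_i=U_iQ_i$. Put $\vartheta=1$ in (i) and $\vartheta=h$ in (ii).

By (A.2), $\gamma=O(\rho_n+h^s)$. By (B$_3$), $\delta\le n^{-\eta/4}(\vartheta/n)^{1/4}$. Hence $\delta_*=o((\vartheta/n)^{1/4})=o(\vartheta)$, and every term $O^*(\delta\delta_*)$ is $o_P((\vartheta/n)^{1/2})$.

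In (ii), independence gives $E(g-\mathcal Mg)(X)=0$. So in both cases the average of $(g-\mathcal M_ng)(X_i)/\sigma_i$ is a V-statistic with a bounded kernel of mean zero. Unconditionally, therefore,
$$\bar r=O_P(\rho_nn^{-1/2})+O(h^s)=o_P((\vartheta/n)^{1/2}).$$
By (A.8), $\bar D=\bar Z+o_P((\vartheta/n)^{1/2})$. Provided that $n\bar Z^2=O_P(\vartheta)$, Lemmas A.4 and A.6 now give
$$T_{CM}=n\bar Z^2\int f^3+o_P(\vartheta). \tag{A.16}$$
The variable $\bar Z$ is $O_P(n^{-1/2})$ and does not depend on $m$. This proves (i).

In (ii) we have $\bar Z=n^{-1}\sum_jH_j\varepsilon_j$, where
$$H_j=\sum_i\ell_j(X_i)-\sum_{l=1}^d\frac1n\sum_{i,k}\ell_j(X_{il},X_{k,-l})+d-1 .$$
Put $q(z)=h^{-d}\int_{[0,1]^d}K_x^*((z-x)/h)\,dx$. Insert (A.1) and discard the terms with $i=j$ or $k=j$. This costs $O(h+\delta\log n)$.

Given $X_j$, the first sum is then a sample mean, up to a factor $1+O(1/n)$. By independence of the coordinates, each of the $d$ double sums is likewise a two-sample U-statistic. All of these have mean $q(X_j)$ and variance $O(\delta^2)$. Since $h^2+\delta^2\log^2n=o(h)$, we obtain, unconditionally,
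$$\bar Z=\frac{d-1}n\sum_j\{1-q(X_j)\}\varepsilon_j+o_P((h/n)^{1/2}).$$

The function $q$ is bounded, and it equals one at distance more than $2h$ from the boundary. Let $z$ be at distance $uh\le2h$ from one face and more than $2h$ from the others. For a contributing point $x$ at distance $th$ from that face, integrate $K_x^*$ over the tangential coordinates. The result is $k$ times a polynomial of degree at most $p$, and it reproduces univariate polynomials on $[-t,\infty)$. It therefore equals $k_t^*$, and
$$q(z)=\int_0^\infty k_t^*(u-t)\,dt .$$
Points near two faces have probability $O(h^2)$. Thus
$$E\{1-q(X)\}^2=h\,\Omega\sum_l\{f_{X,l}(0)+f_{X,l}(1)\}+O(h^2).$$
As $nh\to\infty$, Lyapunov's theorem and (A.16) give the stated limit.

It remains to prove that $\Omega>0$. For $t\le1$, let $\mathcal K_t$ be the reproducing kernel of the polynomials of degree at most $p$ in $L_2([-t,1],k)$. Then $k_t^*(v)=\mathcal K_t(0,v)k(v)$ for $v\ge-t$. The reproducing properties of $\mathcal K_1$ and $\mathcal K_t$ give
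$$\mathcal K_t(0,v)-\mathcal K_1(0,v)=\int_{-1}^{-t}\mathcal K_t(0,w)\mathcal K_1(w,v)k(w)\,dw .$$
For $1<u<2$ we have $\int_0^\infty k_1^*(u-t)\,dt=1$, and so
$$\int_0^\infty k_t^*(u-t)\,dt-1=\int_{u-1}^1\int_{-1}^{-t}\mathcal K_t(0,w)\mathcal K_1(w,u-t)\,k(w)k(u-t)\,dw\,dt .$$
As $u\uparrow2$, the product of the two reproducing kernels tends uniformly to $\mathcal K_1(0,-1)\mathcal K_1(-1,1)$.

Let $P_j$ be the orthogonal polynomials for $k$. By the Christoffel–Darboux formula, $(x-y)\mathcal K_1(x,y)$ is a nonzero multiple of $P_{p+1}(x)P_p(y)-P_p(x)P_{p+1}(y)$. The polynomial $P_j$ has the parity of $j$, and its zeros are simple and lie in $(-1,1)$. It follows that $\mathcal K_1(0,-1)\ne0$ and $\mathcal K_1(-1,1)\ne0$. The double integral is thus nonzero for all $u<2$ close to $2$, and $\Omega>0$. $\square$

## References

**F. Abramovich, I. De Feis and T. Sapatinas** (2009). *Optimal testing for additivity in multiple nonparametric regression.* Ann. Inst. Statist. Math. 61, 691–714.

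**M. G. Akritas and I. Van Keilegom** (2001). *Nonparametric estimation of the residual distribution.* Scand. J. Statist. 28, 549–567.

**L. H. Y. Chen, L. Goldstein and Q.-M. Shao** (2011). *Normal Approximation by Stein's Method.* Springer, Heidelberg.

**L. H. Y. Chen and Q.-M. Shao** (2004). *Normal approximation under local dependence.* Ann. Probab. 32, 1985–2028.

**M. Csörgő and L. Horváth** (1988). *Central limit theorems for $L_p$-norms of density estimators.* Probab. Theory Related Fields 80, 269–291.

**M. Csörgő and Z. Shi** (2005). *An $L^p$-view of the Bahadur–Kiefer theorem.* Period. Math. Hungar. 50, 79–98.

**H. Dette and C. von Lieres und Wilkau** (2001). *Testing additivity by kernel based methods – what is a reasonable test?* Bernoulli 7, 669–697.

**J. C. Escanciano, J. C. Pardo-Fernández and I. Van Keilegom** (2018). *Asymptotic distribution-free tests for semiparametric regressions with dependent data.* Ann. Statist. 46, 1167–1196.

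**E. Giné, D. M. Mason and A. Yu. Zaitsev** (2003). *The $L_1$-norm density estimator process.* Ann. Probab. 31, 719–768.

**W. Härdle and E. Mammen** (1993). *Comparing nonparametric versus parametric regression fits.* Ann. Statist. 21, 1926–1947.

**Yu. I. Ingster** (1993). *Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III.* Math. Methods Statist. 2.

**E. Mammen** (1996). *Empirical process of residuals for high-dimensional linear models.* Ann. Statist. 24, 307–335.

**N. Neumeyer and I. Van Keilegom** (2008). *Estimating the error distribution in nonparametric multiple regression with applications to model testing.* Preprint 2008-01, Universität Hamburg. Published in J. Multivariate Anal. 101 (2010), 1067–1078.

**F. Tan, X. Guo and L. Zhu** (2022). *Weighted residual empirical processes, martingale transformations and model checking for regressions.* arXiv:2201.12537.

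**I. Van Keilegom, W. González-Manteiga and C. Sánchez Sellero** (2008). *Goodness-of-fit tests in parametric regression based on the estimation of the error distribution.* TEST 17, 401–415.
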